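# THE RECOGNITION CAPACITY OF OPTIMAL EQUILIBRIUM DENOISERS UNDER UNIFORM CORRUPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equilibrium diffusion language models stop when the denoiser is likely to reproduce its input. At the population optimum this test accepts only valid solutions, but it may accept none. For optimal denoisers under uniform-token corruption, we determine the exponential growth rate of the smallest number of solutions at which this can happen. With length $L$, fixed vocabulary size $V\ge6$, unweighted training, and threshold $e^{-1}$, that number is $b_V^{L+o(L)}$, where $b_V=V(V-1)^{-(V-1)/(2V-4)}$. For large $V$, it is roughly the square root of the number of sequences. At $L=400$ and $V=49{,}153$, it lies between $10^{928}$ and $10^{948}$, whereas the previous guarantee covered about $2\times10^7$ solutions. No test that uses one call at the candidate and is sound for all data distributions improves the exponent. We also give the exact exponent for stricter thresholds and for noise weights with a power law at zero. For large vocabularies and long sequences, uniform distributions below the limit are almost entirely accepted, while nonuniform ones can have exponentially small accepted mass.

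## 1 INTRODUCTION

Diffusion language models revise many tokens of a candidate at once (Austin et al., 2021). Equilibrium Diffusion Language Models (EqDLM; Anonymous, 2026) also let the denoiser decide when to finish. A candidate is returned if its *stay probability*, the probability that one update leaves it unchanged, exceeds $e^{-1}$. That work proves that the population-optimal denoiser never accepts an invalid candidate.

Generation can finish only if some valid solution is accepted. The available guarantee requires a solution of probability above roughly $1/(LV)$ (Anonymous, 2026, Proposition 2). Its authors note that it does not cover even a uniform distribution on $2^{25}$ programs.

For an individual solution, this cutoff has the right order: the denoiser mistakes a much rarer solution for a corruption of a dominant neighbor. The neighbor is then accepted, however. For every solution to be rejected, the solutions must hide one another. We ask how many solutions this takes, and show that the answer is governed by an eigenvalue problem on the Hamming graph.

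Our contributions concern the population optimum under uniform-token corruption:

1. For unweighted training and threshold $e^{-1}$, we give finite-length bounds that raise the guarantee from about $LV$ solutions to nearly $V^{L/2}$ for large $V$. We construct a set of at most $V^{L/2+2}$ solutions on which generation never stops (Section 3.1, Theorem 1).
2. We find the exact exponent for every fixed vocabulary, every threshold in $[e^{-1},1)$, and every noise density with a power law at zero. We show that no universally sound one-call test improves on the exponent for $e^{-1}$ (Section 3.2, Theorem 2, Proposition 1).
3. For large vocabularies and long sequences, we bound the accepted mass below the limit. It is close to one for uniform data and $e^{-\Theta(L)}$ in the worst case (Section 3.3, Theorem 3).

## 2 BACKGROUND

We recall the EqDLM denoiser and stopping rule, with the problem description fixed and omitted. Logarithms are natural, and $H$ denotes Shannon entropy.

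**Corruption.** Let $\mathcal V=\{0,\dots,V-1\}$, $\mathcal X=\mathcal V^L$, and $\theta=1-1/V$. The data distribution $\pi$ has support $\mathcal S$, the set of valid solutions. Draw $X\sim\pi$ and an independent noise level $t$ with density $w$ on $(0,1)$. Then draw $Z$ from

$$q_t(z\mid x)=\prod_{i=1}^L\big[(1-t)\mathbf 1\{z_i=x_i\}+t/V\big].$$

Write $q=\int q_t\,w(t)\,dt$ and $\bar q(z)=\Pr(Z=z)$. Throughout, $w$ does not depend on $L$ or $V$, and

$$w(t)\sim c_w\,t^{a-1}\quad\text{as }t\downarrow0,\qquad a,c_w>0. \tag{1}$$

Unweighted training has $w=1$. The linear schedules and loss weights $(1-t)^p$ considered for EqDLM all give $a=1$.

**The optimal denoiser.** The denoiser does not observe $t$. Token cross-entropy is minimized by the marginals of $X$ given $Z=z$. Define

$$m_i(z)=\Pr(X_i\ne z_i\mid Z=z),\qquad D(z)=\sum_i m_i(z),\qquad \sigma(z)=\prod_i(1-m_i(z)).$$

Thus $\sigma$ is the stay probability and $D$ is the posterior expected Hamming distance to the source.

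**Stopping.** For $h\in(0,1]$, the accepted set is $\mathcal A=\{z:\sigma(z)>e^{-h}\}$. Invalid inputs have $D\ge1$, and $\sigma\le e^{-D}$, so $\mathcal A\subseteq\mathcal S$. Categorical sampling redraws the tokens independently from the predicted marginals. Every solution has positive probability at every update, so sampling stops almost surely exactly when $\mathcal A\ne\varnothing$ (Anonymous, 2026, Theorems 1–2 and Appendix B.3).

## 3 RECOGNITION CAPACITY

We study

$$M^\star=\min\{|\mathcal S|:\text{some }\pi\text{ with support }\mathcal S\text{ has }\mathcal A=\varnothing\}$$

and call $\lim_{L\to\infty}L^{-1}\log M^\star$ the *recognition capacity*. It is a worst-case quantity: larger sets of well-separated solutions can still be recognized.

We begin with finite lengths (Section 3.1), then compute the capacity (Section 3.2), and finally bound the accepted mass (Section 3.3). Appendix A contains the proofs.

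### 3.1 When is some solution accepted?

For $V\ge3$, put

$$c_V=\frac{(V-1)\log(V-1)}{V-2},\qquad b_V=Ve^{-c_V/2}.$$

The ratio $b_V/\sqrt V$ tends to one as $V\to\infty$.

**Theorem 1 (Finite-length bounds).** *Let $w=1$, $h=1$, $V\ge3$, and $L\ge3$. Some solution is accepted whenever*

$$\sum_x\pi(x)^2>\frac{(L+2)^4}{4\,b_V^L}. \tag{2}$$

*Conversely, some uniform distribution on at most $V^{L/2+2}$ solutions has $D\ge1$ at every input. Hence*

$$\frac{4\,b_V^L}{(L+2)^4}\le M^\star\le V^{L/2+2}.$$

Since $\sum_x\pi(x)^2\ge e^{-H(\pi)}\ge1/|\mathcal S|$, a bound on entropy suffices. No individual solution needs to be likely, and no separation between solutions is assumed.

**Why one half appears.** Suppose that changing $d$ random tokens of a solution preserves validity with probability about $\lambda^d$, and that solutions are equally likely. Unweighted corruption gives nearly equal prior weight to all small distances. The posterior distance is then nearly geometric, with mean $\lambda/(1-\lambda)$, which reaches one at $\lambda=1/2$. The proof replaces this heuristic by an exact statement: if nothing is accepted, a smoothed version of $\pi$ has Rayleigh quotient at least $1/2$ on the Hamming graph.

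### 3.2 Noise weights, thresholds, and other tests

For a probability vector $\mu$ on $\mathcal V$, let

$$\ell(\mu)=\frac{\big(\sum_v\sqrt{\mu(v)}\big)^2-1}{V-1}\in[0,1].$$

Define

$$R_V(\lambda)=\inf\{\mathbb E H(\mu):\mathbb E\,\ell(\mu)\ge\lambda\},$$

where the infimum is over random probability vectors $\mu$ taking finitely many values. This function is finite and convex, hence continuous on $(0,1)$.

**Theorem 2 (Exact capacity).** *Fix $V\ge2$, $h\in(0,1]$, and $w$ satisfying (1). Then*

$$\lim_{L\to\infty}\frac{\log M^\star}{L}=R_V(\lambda^\star),\qquad \lambda^\star=\frac{h}{a+h}.$$

*The distributions giving the upper bound have $D\ge h$ at every input. If $V\ge3$ and $\lambda^\star\ge\frac{3V-4}{V(V-1)}$, then*

$$R_V(\lambda^\star)=\log V-\frac{a}{a+h}\,c_V. \tag{3}$$

For $a=h=1$ and $V\ge6$, the capacity is $\log b_V$, so the lower bound in Theorem 1 has the optimal base. In general, the capacity divided by $\log V$ tends to $h/(a+h)$ as $V\to\infty$.

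**What changes the capacity.** Only the power of $t$ at zero noise matters. Multiplying the loss by $(1-t)^p$, for any fixed $p\ge0$, has no effect. At threshold $e^{-1}$, the weight $t^{-1/2}$ raises $\lambda^\star$ from $1/2$ to $2/3$. With unweighted training, tightening the threshold to $0.9$ lowers it to about $0.095$.

**Other stopping rules.** A *one-call test* decides from $z$ and the $L$ marginals predicted at $z$. It may depend on $L$, $V$, and $w$. It is *universally sound* if, for every data distribution, it accepts only inputs in the support.

**Proposition 1 (Limit of one-call tests).** *No universally sound one-call test accepts an input with $D(z)\ge1$.*

For $h=1$, the constructions in Theorems 1 and 2 therefore defeat all such tests simultaneously, whichever sampler proposes the candidates.

### 3.3 How much mass is accepted?

A nonempty accepted set may still miss most of the data. The outcome depends on whether solutions are equally likely.

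**Theorem 3 (Accepted mass).** *Fix $h\in(0,1]$, $w$ satisfying (1), and $0<\rho<\lambda^\star$. There are $c>0$ and $V_0$ such that the following hold for every $V\ge V_0$ and all $L\ge L_0(V)$.*

*(a) Every uniform $\pi$ with $|\mathcal S|\le V^{\rho L}$ has $\pi(\mathcal A)\ge1-V^{-c}$.*

*(b) Every $\pi$ with $|\mathcal S|\le V^{\rho L}$ has $\pi(\mathcal A)\ge c\,|\mathcal S|^{-1/(c\log V)}\ge c\,e^{-L/c}$.*

*(c) Some $\pi$ with $|\mathcal S|\le V^{\rho L}$ has $\pi(\mathcal A)\le e^{-cL}$.*

*If instead $\lambda^\star<\rho\le1$, then for every $V\ge2$ and all sufficiently large $L$, some uniform $\pi$ with $|\mathcal S|\le V^{\rho L}$ has $\pi(\mathcal A)=0$.*

For uniform data, taking $L\to\infty$ and then $V\to\infty$, the worst-case accepted fraction thus jumps from one to zero at $\rho=\lambda^\star$.

## 4 EXAMPLES

Both examples use $w=1$ and $h=1$.

### 4.1 Program-length sequences

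Anonymous (2026) illustrates recognition at $L=400$ and $V=49{,}153$. The table compares guarantees at these values.

| Quantity | Previous guarantee | This paper |
|---|---|---|
| Lower bound on $M^\star$ | about $1.97\times10^7$ | $10^{928}$ |
| Upper bound on $M^\star$ | none | $10^{948}$ |
| Accepted mass for any $2^{25}$ equally likely programs | none | above $99.3\%$ |

The first two rows evaluate Theorem 1. Appendix A.6 proves the third.

### 4.2 A valid output that is almost never returned

Adding one isolated solution to an unrecognized set restores almost-sure termination. The wait can be much longer than enumerating all $V^L$ sequences.

**Proposition 2 (Slow stopping).** *Let $w=1$, $h=1$, and fix $V\ge3$. There are uniform data distributions with $\mathcal A\ne\varnothing$ such that, with probability tending to one as $L\to\infty$, categorical sampling from a uniform initial state is valid after one update but does not stop within $V^{L^2/80}$ updates.*

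For uniform data with $\mathcal A\neq\varnothing$, Equation (26) of Anonymous (2026) bounds the mean stopping time by $V^{O(L^2)}$. That quadratic exponent is therefore necessary.

## 5 CONCLUSION

At the population optimum, stay probabilities recognize solutions in exponentially larger sets than was known. The worst-case limit is determined by the vocabulary, the threshold, and the training weight near zero noise. Changing that weight can raise the limit, while replacing the $e^{-1}$ rule by another universally sound one-call test cannot. Our results do not cover learned denoisers or tests that combine several calls.

## A PROOFS

Section A.1 collects preliminaries, and Section A.2 proves the finite-length bounds. Section A.3 reduces recognition to operator bounds. These give the capacity (Section A.4) and the accepted mass (Section A.5). Section A.6 treats the examples.

### A.1 Rejection, averaging, and entropy

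**Lemma 1.** *If $D(z)\ge h$, then $z$ is rejected. If $z$ is rejected, then*

$$D(z)+\sum_i m_i(z)^2\ge h\qquad\text{and}\qquad D(z)+\max_i m_i(z)\ge h.$$

*Proof.* The first claim follows from $\sigma\le e^{-D}$.

The function $m+m^2+\log(1-m)$ vanishes at zero, increases up to $1/2$, then decreases, and is positive at $2/3$. If all $m_i\le2/3$, rejection therefore gives $\sum_i(m_i+m_i^2)\ge-\log\sigma\ge h$. Otherwise a single term $m_i+m_i^2$ exceeds one.

For the last inequality, we may assume $D<1$. Then $\sum_i m_i^2\le\max_i m_i$. □

**Operators.** Norms and inner products use counting measure on $\mathcal X$. Let $E_i$ average a function over coordinate $i$. These operators are commuting orthogonal projections. Let $G_d$ average over the Hamming sphere of radius $d$, which has $n_d=\binom Ld(V-1)^d$ points, and put $G=G_1$. Define

$$N=\sum_i(I-E_i)=\theta L(I-G),\qquad T_t=\prod_i\big((1-t)I+tE_i\big).$$

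The operator $T_t$ has kernel $q_t$. On the eigenspace $N=j$, where $j\in\{0,\dots,L\}$, it acts as $(1-t)^j$. Both $T_t$ and $G_d$ are symmetric and stochastic, so they contract every $\ell^r$ norm.

A random substitution either touches a new coordinate or one of the $d$ coordinates already changed. Hence

$$GG_d=G_dG=\Big(1-\frac dL\Big)G_{d+1}+\frac dL\cdot\frac{(V-2)G_d+G_{d-1}}{V-1}. \tag{4}$$

Write $G|_U$ for the principal submatrix on $U\subseteq\mathcal X$, and set

$$\Lambda(f)=\frac{\langle f,Gf\rangle}{\|f\|_2^2},\qquad g_i(z)=m_i(z)\bar q(z)=\Pr(X_i\ne z_i,\ Z=z).$$

**Entropy.** For any random sequence $Y$, the chain rule gives

$$\sum_iH(Y_i\mid Y_{-i})\le H(Y). \tag{5}$$

We use the sharp log-Sobolev inequality for the complete graph (Diaconis & Saloff-Coste, 1996; see also Gu & Polyanskiy, 2020, Equation (5)). For $V\ge3$ and every probability vector $\mu$ on $\mathcal V$,

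$$H(\mu)\ge\log V-c_V(1-\ell(\mu)). \tag{6}$$

Equality holds for uniform $\mu$, where $\ell=1$. It also holds for $\mu\propto((V-1)^2,1,\dots,1)$, where $\ell=\frac{3V-4}{V(V-1)}$.

Averaging (6) gives $R_V(\lambda)\ge\log V-c_V(1-\lambda)$. Mixing the two equality cases attains this bound whenever $\lambda\ge\frac{3V-4}{V(V-1)}$. This proves (3), and also $R_V(1/2)\ge\log b_V$ for all $V\ge3$.

The next lemma is the standard tensorization step.

**Lemma 2.** *For nonzero $f\ge0$, we have $H(f^2/\|f\|_2^2)\ge L\,R_V(\Lambda(f))$.*

*Proof.* Draw $Y\sim f^2/\|f\|_2^2$ and an independent uniform coordinate $i$. Let $\mu$ be the conditional law of $Y_i$ given $Y_{-i}$. Expanding the quadratic form gives $\mathbb E\,\ell(\mu)=\Lambda(f)$. By (5), $L\,\mathbb EH(\mu)\le H(Y)$. □

### A.2 Finite-length bounds

*Proof of Theorem 1.* Define

$$\varphi=\int_0^1t\,T_t\pi\,dt=(1+N)^{-1}(2+N)^{-1}\pi,\qquad J=\frac{\langle\varphi,N\varphi\rangle}{\|\varphi\|_2^2}.$$

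Since $\bar q=(1+N)^{-1}\pi=(2+N)\varphi$,

$$\langle\varphi,\bar q\rangle=(2+J)\|\varphi\|_2^2. \tag{7}$$

**Mismatch probabilities.** Let $T_t^{(i)}$ omit the $i$th factor of $T_t$. Then

$$g_i=\int_0^1t\,(E_i-I/V)T_t^{(i)}\pi\,dt=E_i\varphi-\frac1V\int_0^1t\,T_t^{(i)}\pi\,dt.$$

In particular, $0\le g_i\le E_i\varphi$ pointwise.

The operator $T_t^{(i)}-T_t=t(I-E_i)T_t^{(i)}$ is positive semidefinite. It commutes with the positive definite operator that maps $\pi$ to $\varphi$. Thus $\langle\varphi,\int t\,T_t^{(i)}\pi\,dt\rangle\ge\|\varphi\|_2^2$. Using $\sum_iE_i=L-N$, we obtain

$$\sum_i\langle\varphi,g_i\rangle\le(\theta L-J)\|\varphi\|_2^2,\qquad \sum_i\|g_i\|_2^2\le(L-J)\|\varphi\|_2^2. \tag{8}$$

**Posterior noise.** Given $X$ and $Z$ at distance $d$, the variable $\theta t$ has the $\mathrm{Beta}(d+1,L-d+1)$ law conditioned to be at most $\theta$. Its mean is at most $(d+1)/(L+2)$. Consequently,

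$$\frac{\varphi(z)}{\bar q(z)}=\mathbb E[t\mid Z=z]\le\frac{D(z)+1}{\theta(L+2)}\le\frac2{\theta L}\qquad\text{when }D(z)<1. \tag{9}$$

**An empty accepted set forces a large Rayleigh quotient.** Suppose $\mathcal A=\varnothing$. Lemma 1 gives $1\le D+\mathbf 1\{D<1\}\sum_im_i^2$ at every input. Multiply by $\varphi\bar q$ and sum over inputs. By (7)–(9),

$$2+J\le\theta L-J+\frac{2(L-J)}{\theta L}.$$

If $J>\theta L/2$, then $L-J<\theta L$ because $\theta\ge2/3$. The last fraction is then below two, which forces $J<\theta L/2$, a contradiction. Hence $J\le\theta L/2$, that is, $\Lambda(\varphi)\ge1/2$.

Jensen's inequality gives $H(\mu)\le2\log\sum_z\sqrt{\mu(z)}$ for every distribution $\mu$. Moreover, $\|\varphi\|_1=1/2$ and $\|\varphi\|_2\ge\|\pi\|_2/(L+2)^2$. Lemma 2 now yields

$$b_V^L\le\frac{\|\varphi\|_1^2}{\|\varphi\|_2^2}\le\frac{(L+2)^4}{4\|\pi\|_2^2}.$$

So (2) fails whenever $\mathcal A=\varnothing$.

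**The construction.** Put $k=\lceil(L+3)/2\rceil$ and $m=L-k$. Let $\pi$ be uniform on $\{0\}^m\times\mathcal V^k$. At a valid input, the posterior density of $t$ is proportional to $(1-\theta t)^m$. Given $t$, each free coordinate differs from its source with probability $\theta t$. Integration gives

$$D(z)=\frac{k}{m+2}\left[1-\frac{(m+1)\theta}{V^{m+1}-1}\right]\ge\frac{k}{m+2}\left[1-\frac{m+1}{V^{m+1}}\right]\ge\frac{k}{m+3}. \tag{10}$$

The last step uses $(m+1)(m+3)\le3^{m+1}$. Since $k\ge m+3$, we have $D\ge1$ on $\mathcal S$. Invalid inputs always have $D\ge1$. Finally, $k\le L/2+2$. □

### A.3 From recognition to operator bounds

Let $P_d$ be the probability that corruption changes exactly $d$ tokens. Then

$$\bar q=\sum_dP_dG_d\pi,\qquad (D-h)\bar q=\sum_{d\ge1}(d-h)P_dG_d\pi-hP_0\pi. \tag{11}$$

Every term in the last sum is nonnegative because $h\le1$.

We have $P_d=\int\binom Ld(\theta t)^d(1-\theta t)^{L-d}w(t)\,dt$ and $\sum_dP_dy^d=\int(1-\theta t(1-y))^Lw(t)\,dt$. For fixed $d$ and $y\in(0,1)$, values of $t$ bounded away from zero contribute exponentially little. Substituting $u=\theta Lt$ and using (1) gives, as $L\to\infty$,

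$$P_0\sim c_w\Gamma(a)(\theta L)^{-a},\qquad \frac{P_d}{P_0}\to\gamma_d:=\frac{\Gamma(a+d)}{\Gamma(a)\,d!},\qquad \sum_d\frac{P_d}{P_0}y^d\to(1-y)^{-a}.$$

The third limit implies $P_d/P_0\le C_{y'}(y')^{-d}$ for every $y'\in(0,1)$, uniformly in $L$ and $d$. Taking $y'>y$ justifies dominated convergence in the series below. Define

$$F(y)=\frac1h\sum_{d\ge1}(d-h)\gamma_dy^d=1+(1-y)^{-a}\left(\frac{ay}{h(1-y)}-1\right).$$

Thus $F(y)-1$ has the sign of $y-\lambda^\star$.

**Lemma 3 (A small norm gives recognition).** *Fix $\lambda\in(0,\lambda^\star)$. There is $\vartheta\in(0,1)$, depending only on $a,h,\lambda$, with the following property. Fix $V\ge2$, $r\in(1,\infty)$, and $\kappa>0$, and let $L$ be sufficiently large. Let $U$ consist of the points within distance $\kappa L$ of $\mathcal S$. If $\|G|_U\|_{r\to r}\le\lambda$, then*

$$\|\pi\mathbf 1_{\mathcal X\setminus\mathcal A}\|_r\le\vartheta\|\pi\|_r.$$

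*Proof.* Put $y=(\lambda+\lambda^\star)/2$. Decreasing $\kappa$ preserves the hypothesis, so assume $\kappa<1$ and $\lambda/(1-\kappa)\le y$. All estimates below are uniform in $\pi$.

**Nearby sources.** By (4), $G_{d+1}\le(1-\kappa)^{-1}GG_d$ entrywise when $d+1\le\kappa L$. Both $G_d\pi$ and $GG_d\pi$ are then supported in $U$. Induction gives

$$\|G_d\pi\|_r\le y^d\|\pi\|_r\qquad(d\le\kappa L). \tag{12}$$

**Distant sources.** For $t\le\kappa/2$, corruption changes more than $\kappa L$ tokens with probability $e^{-\Omega(L)}$. For $t\ge\kappa/2$, the operator $T_t$ is $T_{\kappa/2}$ followed by a contraction. Hence (12) gives

$$\|T_t\pi\|_r\le\|T_{\kappa/2}\pi\|_r\le\Big[\big(1-\theta\kappa(1-y)/2\big)^L+e^{-\Omega(L)}\Big]\|\pi\|_r.$$

Integrating over the two ranges of $t$,

$$\Big\|\sum_{d>\kappa L}P_dG_d\pi\Big\|_r\le e^{-\Omega(L)}\|\pi\|_r. \tag{13}$$

This remains negligible after multiplication by $L/P_0$.

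**Individual coordinates.** Let $G_{d,i}$ average over the points at distance $d$ that differ in coordinate $i$. It is symmetric and stochastic. We have $g_i=\sum_{d\ge1}(d/L)P_dG_{d,i}\pi$ and $(d/L)G_{d,i}\le G_d$ entrywise.

Fix $d_0$. For $d\le d_0$, use $\|\max_iG_{d,i}\pi\|_r\le L^{1/r}\|\pi\|_r$. For $d>d_0$, use (12) and (13). This gives

$$\frac{\|\max_ig_i\|_r}{P_0\|\pi\|_r}\le L^{1/r-1}\sum_{d\le d_0}d\,\frac{P_d}{P_0}+\sum_{d>d_0}\frac{P_d}{P_0}y^d+o(1).$$

Letting $L\to\infty$ and then $d_0\to\infty$ shows that the left side is $o(1)$.

**Conclusion.** At every rejected input, Lemma 1 and (11) give

$$hP_0\pi\le\sum_{d\ge1}(d-h)P_dG_d\pi+\max_ig_i.$$

Taking norms yields $\|\pi\mathbf 1_{\mathcal X\setminus\mathcal A}\|_r\le(F(y)+o(1))\|\pi\|_r$. Take $\vartheta=(1+F(y))/2<1$. □

**Lemma 4 (A large eigenvalue prevents recognition).** *Fix $V\ge2$ and $\lambda\in(\lambda^\star,1)$. For sufficiently large $L$, if $G\pi\ge\lambda\pi$ pointwise, then $D\ge h$ everywhere.*

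*Proof.* Choose $y\in(\lambda^\star,\lambda)$. Since $F(y)>1$, some $d_0$ satisfies $\sum_{d=1}^{d_0}(d-h)\gamma_dy^d>h$.

Fix $z$ and put $\alpha_d=G_d\pi(z)$, so $\alpha_1\ge y\alpha_0$. Applying $G_d$ to the hypothesis and using (4),

$$\lambda\alpha_d\le\alpha_{d+1}+\frac dL(\alpha_d+\alpha_{d-1}).$$

If $\alpha_d\ge y\alpha_{d-1}$, this gives $\alpha_{d+1}\ge[\lambda-(d/L)(1+1/y)]\alpha_d$. For large $L$, induction therefore yields $\alpha_d\ge y^d\pi(z)$ for all $d\le d_0$. Substitute into (11) and use $P_d/P_0\to\gamma_d$. □

### A.4 The capacity and one-call tests

We use the standard bound $V^{\kappa L}e^{LH_b(\kappa)}$ on the size of a Hamming ball of radius $\kappa L$. Here $\kappa\le1/2$ and $H_b$ is binary entropy.

*Proof of Theorem 2.* Formula (3) was proved in Section A.1.

**Lower bound.** Fix $R<R_V(\lambda^\star)$ and suppose $|\mathcal S|\le e^{RL}$. By continuity, choose $\lambda\in(0,\lambda^\star)$ with $R<R_V(\lambda)$. For small fixed $\kappa$, the neighborhood $U$ in Lemma 3 has $\log|U|<LR_V(\lambda)$.

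By Lemma 2, every nonzero $f\ge0$ supported on $U$ has $\Lambda(f)<\lambda$. Since $G|_U$ is symmetric with nonnegative entries, $\|G|_U\|_{2\to2}\le\lambda$. Lemma 3 with $r=2$ shows that some solution is accepted for large $L$.

**Upper bound.** Fix $\lambda\in(\lambda^\star,1)$ and $\varepsilon>0$. Choose a finite mixture with $\mathbb E\,\ell(\mu)\ge\lambda$ and $\mathbb EH(\mu)\le R_V(\lambda)+\varepsilon$. Assign its components to the $L$ coordinates in the mixture proportions, up to rounding. Their product $\nu$ satisfies $\Lambda(\sqrt\nu)\ge\lambda-o(1)$. Let

$$U=\{z:\nu(z)\ge e^{-L(R_V(\lambda)+2\varepsilon)}\}.$$

Then $|U|\le e^{L(R_V(\lambda)+2\varepsilon)}$, and $\nu(U)\to1$ by the law of large numbers. Since $G$ is a contraction, $\Lambda(\sqrt\nu\,\mathbf 1_U)\ge\lambda-o(1)$.

Let $\pi$ be a nonnegative top eigenvector of $G|_U$, extended by zero and normalized to sum to one. Then $G\pi\ge\frac{\lambda+\lambda^\star}{2}\pi$ on all of $\mathcal X$ for large $L$. Lemma 4 gives $D\ge h$ everywhere, so $M^\star\le|U|$. Let $\varepsilon\downarrow0$ and $\lambda\downarrow\lambda^\star$. □

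*Proof of Proposition 1.* We use the systematic-sampling coupling of Madow (1949). Place arcs of lengths $m_1(z),\dots,m_L(z)$ end to end around a circle of circumference one. Since $D(z)\ge1$, they cover the circle.

Draw a uniform point on the circle. If it lies in arc $i$, draw $Y_i$ from the $i$th predicted marginal conditioned to differ from $z_i$. Otherwise set $Y_i=z_i$. The law $\nu$ of $Y$ has the predicted marginals, and $\nu(z)=0$.

Because $q$ is strictly positive, we can define a data distribution $\pi'(x)\propto\nu(x)/q(z\mid x)$. Its posterior at $z$ is $\nu$. The test sees the same information under $\pi$ and $\pi'$, and $z$ is invalid under $\pi'$. It must therefore reject. □

### A.5 Accepted mass

The capacity used $r=2$. Accepted mass requires exponents near infinity and near one.

**Lemma 5.** *Fix $0<\rho'<\lambda<1$. There are $c_0>0$ and $V_0$ such that, for $V\ge V_0$, $r=c_0\log V>1$, and every $U$ with $|U|\le V^{\rho'L}$, the matrix $G|_U$ has norm at most $\lambda$ on both $\ell^r$ and $\ell^{r/(r-1)}$.*

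*Proof.* The two norms agree by symmetry and duality. Put $u=1/r$. It suffices to bound $\langle\mu^{1-u},G\nu^u\rangle$ for probability distributions $\mu,\nu$ on $U$.

Fix $\eta\in(0,1)$ and a coordinate $i$. Partition $\mathcal X$ into lines $e$, each consisting of $V$ points that agree outside coordinate $i$. Call $z\in e$ *light* if $\mu(z)\le V^{-(1-\eta)}\mu(e)$. Let $B_i$ be the set of light points. Each line has at most $V^{1-\eta}$ other points, so concavity gives

$$\sum_{z\in e}\nu(z)^u\le V^{1-u}\nu(e)^u,$$

$$\sum_{z\in e}\mu(z)^{1-u}\le V^u\mu(e\cap B_i)^{1-u}+V^{(1-\eta)u}\mu(e)^{1-u}.$$

Multiply these inequalities, divide by $V$, and sum over lines using Hölder's inequality:

$$\langle\mu^{1-u},E_i\nu^u\rangle\le\mu(B_i)^{1-u}+V^{-\eta u}.$$

For $Y\sim\mu$, we have $H(Y_i\mid Y_{-i})\ge\mu(B_i)(1-\eta)\log V$. By (5), the average of $\mu(B_i)$ over $i$ is at most $\rho'/(1-\eta)$. Since $\theta G\le L^{-1}\sum_iE_i$ entrywise, concavity gives

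$$\theta\,\langle\mu^{1-u},G\nu^u\rangle\le\Big(\frac{\rho'}{1-\eta}\Big)^{1-u}+e^{-\eta/c_0}.$$

Choose $\eta$ and then $c_0$ so that $\rho'/(1-\eta)+e^{-\eta/c_0}<\lambda$. As $V\to\infty$, we have $u\to0$ and $\theta\to1$, which proves the claim. □

*Proof of Theorem 3.* Choose $\rho<\rho'<\lambda<\lambda^\star$. For small fixed $\kappa$, the $\kappa L$-neighborhood of $\mathcal S$ has at most $V^{\rho'L}$ points. By Lemma 5, Lemma 3 applies with both $r=c_0\log V$ and $r'=r/(r-1)$. Its constant $\vartheta$ does not depend on $V$.

**Part (a).** For uniform $\pi$, the rejected fraction is

$$\frac{\|\pi\mathbf 1_{\mathcal X\setminus\mathcal A}\|_r^r}{\|\pi\|_r^r}\le\vartheta^r=V^{-c_0\log(1/\vartheta)}.$$

**Part (b).** The triangle inequality and Hölder's inequality give

$$\pi(\mathcal A)\ge\|\pi\mathbf 1_{\mathcal A}\|_{r'}\ge(1-\vartheta)\|\pi\|_{r'}\ge(1-\vartheta)|\mathcal S|^{-1/r}.$$

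**Part (c).** Since $d\gamma_d\to\infty$, fix $d$ with $(d-h)\gamma_d>3h$. Choose $\kappa>0$, independently of $V$, so that $(1-\kappa)^d\ge3/4$ and balls of radius $\kappa L$ have at most $V^{\rho L}$ points.

Put $n=\lfloor\kappa L/d\rfloor$. For $j=0,\dots,n$, spread mass proportional to $2^j$ uniformly over the sphere of radius $jd$ about $0^L$.

Consider a solution $z$ of weight $k=jd>0$. Setting any $d$ of its nonzero tokens to zero gives a solution on the preceding sphere. Hence

$$\frac{G_d\pi(z)}{\pi(z)}\ge\frac12\binom kd\frac{n_k}{n_{k-d}\,n_d}=\frac12\,\frac{\binom{L-k+d}{d}}{\binom Ld}\ge\frac{(1-\kappa)^d}{2}\ge\frac38.$$

By (11), $D(z)\ge h$ for large $L$. Only $0^L$ can be accepted, and its mass is at most $2^{-n}$. A sufficiently small $c$ now satisfies (a)–(c).

**Above the limit.** For $\rho>\lambda^\star$, let $\pi$ be uniform on $\{0\}^{L-k}\times\mathcal V^k$ with $k=\lfloor\rho L\rfloor$. Then $G\pi\ge(k/L)\pi$, and Lemma 4 applies. □

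### A.6 The examples

**Equally likely programs.** Let $\pi$ be uniform, with $|\mathcal S|=2^{25}$, $L=400$, and $V=49{,}153$. For $w=1$,

$$P_d=\frac{\Pr(\mathrm{Bin}(L+1,\theta)>d)}{\theta(L+1)}\le P_0.$$

Hence $D\le\sum_{d\ge1}d\,G_d\mathbf 1_{\mathcal S}$ on $\mathcal S$.

The term $d=1$ has mean at most $\log_V|\mathcal S|/L<0.00402$. This classical edge-isoperimetric bound (cf. Lindsey, 1964) follows from (5) and $\log k\ge\frac{k-1}{V-1}\log V$ for $1\le k\le V$. At these dimensions $n_d/d$ is increasing, so the remaining terms total at most $2|\mathcal S|/n_2<10^{-6}$.

Since $\sigma\ge1-D$, rejection requires $D\ge1-e^{-1}$. Markov's inequality bounds the rejected mass by less than $0.007$.

*Proof of Proposition 2.* Put $m=\lfloor L/3\rfloor$, $\mathcal F=\{0\}^m\times\mathcal V^{L-m}$, and $x^\circ=1^L$. Let $\pi$ be uniform on $\mathcal F\cup\{x^\circ\}$, and let $L$ be large.

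**Only $x^\circ$ is accepted.** At $z\in\mathcal F$, the expected distance to the source is at least one conditional on $X\in\mathcal F$, by (10). It is also at least one conditional on $X=x^\circ$. Thus $z$ is rejected.

On the other hand, $q(x^\circ\mid x^\circ)\ge1/(L+1)$ and $\sum_{x\in\mathcal F}q(x^\circ\mid x)\le V^{-m}$. Therefore $\sigma(x^\circ)\ge1-L(L+1)V^{-m}>e^{-1}$.

**The first update enters $\mathcal F$.** Every input has $\bar q(z)\ge V^{-L}/(L+1)$. For uniform $Z_0$, the expected posterior weight of $x^\circ$ is therefore at most $(L+1)\pi(x^\circ)$. This posterior weight is the probability that any given prefix token is redrawn as nonzero. A union bound shows that $Z_0\ne x^\circ$ and $Z_1\in\mathcal F$ with probability $1-o(1)$.

**Escape is slow.** Let $\mathcal T$ contain the sequences with at most $m/4$ nonzero tokens among their first $m$. It contains $\mathcal F$ and excludes $x^\circ$. For $z\in\mathcal T$, prefix zeros outnumber prefix ones by at least $m/2$. Hence, for every $t\in(0,1)$,

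$$\frac{q_t(z\mid x^\circ)}{\sum_{x\in\mathcal F}q_t(z\mid x)}\le\Big(\frac{t/V}{1-\theta t}\Big)^{m/2}(1-\theta t)^{L-m}\le V^{-m/2}.$$

Each prefix token is thus redrawn as nonzero with probability at most $V^{-m/2}$, independently of the others. One update leaves $\mathcal T$ with probability at most $2^mV^{-m^2/8}=V^{-L^2/72+O(L)}$. A union bound over $V^{L^2/80}$ updates completes the proof. □

## B RELATED WORK

**Validity recognition.** The closest work is Anonymous (2026). The model, the stopping rule, its soundness, and the expected-distance interpretation come from that paper. Its acceptance bound treats each solution separately. We use the rejection inequalities at all solutions together, which gives an exponentially larger guarantee and a matching obstruction. Müller et al. (2026) extract support information from single-token reverse probabilities as a prescribed noise level tends to zero. Our denoiser averages over an unknown noise level, and the capacity arises from that averaging.

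**Denoisers and associative memories.** Kadkhodaie et al. (2026) study continuous denoisers without noise conditioning through implicit estimation of the noise level. Pham et al. (2026) and Elgorni & Lucibello (2026) view discrete diffusion models as associative memories. Exponential storage capacities are known for random patterns (Demircigil et al., 2017). Our question is worst-case over both the solutions and their probabilities, and concerns the stay probability of the optimal factorized denoiser.

**Eigenvalues of small sets.** Maximizing the top eigenvalue of a subset of given size is the discrete Faber–Krahn problem (Friedman & Tillich, 2005). Its treatment through nonlinear log-Sobolev inequalities was developed by Samorodnitsky (2008), Polyanskiy & Samorodnitsky (2019), Gu & Polyanskiy (2020), and Yu & Wu (2023). The curve $R_V$, Lemma 2, and the typical-set construction belong to this theory, and Lemma 5 is an elementary estimate in the same spirit. The constant $c_V$ is due to Diaconis & Saloff-Coste (1996). Our contribution is the reduction from recognition to these problems in both directions, including the critical eigenvalue $h/(a+h)$, and its consequences for stopping.
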